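# Gap exponents of the Halpern type extragradient method for infinite families of equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern type extragradient method of Jahed, Vaezi and Piri treats one equilibrium problem per iteration. It converges strongly in uniformly convex and uniformly smooth Banach spaces under a closedness condition imposed along all indices. We determine how sparse this set of indices may be. For the class of $q$-uniformly convex, $p$-uniformly smooth spaces we obtain a necessary and sufficient condition, governed by $r=\min\{q,p/(p-1)\}$. With the weights $1/(n+2)$, it allows gaps of order $n^b$, $0<b<1$, exactly when $b<1/r$. We then show that every $r\in[2,\infty)$ is the exact exponent of an equivalent norm on any given separable, infinite dimensional, uniformly convex and uniformly smooth space. Finally, with the same weights, sweeps through a fixed family that add one problem at a time fail in some such renorming of $\ell_2$, however slowly they expand.

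**Keywords:** Equilibrium problem, Extragradient method, Halpern regularization, Unbounded gaps, Renorming.

**2020 Mathematics subject classification:** 47J25, 46B03, 46B20.

## 1. Preliminaries

By a *space* we always mean a nonzero real Banach space $E$ that is uniformly convex and uniformly smooth. Its normalized duality mapping $J:E\to E^*$ is a bijection whose inverse is the duality mapping of $E^*$. Both mappings are homogeneous and uniformly continuous on bounded sets. We write $\hat x=x/\|x\|$ for $x\ne0$. The letters $c,C$ denote positive constants that may change from line to line.

Alber's functional [1], $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$, satisfies $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{1.1}$$
In particular, $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$.

**Proposition 1.1.** [8] *For bounded sequences, $\phi(x^n,y^n)\to0$ implies $\|x^n-y^n\|\to0$. If $S$ is nonempty, closed and convex, then $\phi(\cdot,x)$ has a unique minimizer $P_Sx$ on $S$, characterized by $\langle y-P_Sx,Jx-JP_Sx\rangle\le0$ for all $y\in S$.*

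Let $1<p\le2\le q<\infty$. A space is *$q$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^q$, and *$p$-uniformly smooth* if its modulus of smoothness is at most $Ct^p$.

**Proposition 1.2.** [5, Chapter IV] *$E$ is $p$-uniformly smooth if and only if $J$ is Hölder continuous of order $p-1$ on bounded sets. Dually, $E$ is $q$-uniformly convex if and only if $J^{-1}$ is Hölder continuous of order $1/(q-1)$ on bounded sets.*

Let $K\subset E$ be nonempty, closed and convex. For $f:E\times E\to\mathbb R$, put $S(f;K)=\{x\in K:f(x,y)\ge0\ \forall y\in K\}$. We consider sequences $\{f_n\}_{n\ge0}$ with $S=\bigcap_nS(f_n;K)\neq\varnothing$ whose members satisfy the following conditions of [7], with common constants $c_1,c_2>0$:

- $A_1$: $f(x,y)\ge0$ implies $f(y,x)\le0$;
- $A_2$: $f(x,y)+f(y,z)\ge f(x,z)-c_1\phi(y,x)-c_2\phi(z,y)$;
- $A_3$: each $f(\cdot,y)$ is upper semicontinuous;
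- $A_4$: each $f(x,\cdot)$ is convex and lower semicontinuous on $K$.

By the usual Minty argument, $S$ is closed and convex. For an infinite set $N\subset\mathbb N=\{0,1,\dots\}$, consider the condition

- $(D_N)$: if $k_1<k_2<\cdots$ belong to $N$, $v^j\in K$, $v^j\rightharpoonup z$ and $\limsup_jf_{k_j}(v^j,y)\ge0$ for all $y\in K$, then $z\in S$.

For $N=\mathbb N$ this condition is due to Khatibzadeh and Mohebbi (see [9]). Under it, Jahed, Vaezi and Piri [7, Theorem 3.6] proved strong convergence of the extragradient method with Halpern's regularization [6]. The condition is restrictive, because every subsequence of $\{f_n\}$ has to determine $S$. For instance, a bifunction that occurs infinitely often must have solution set exactly $S$.

Hypotheses on the whole sequence are also used in [2, 13]. In Hilbert spaces, Halpern's method was studied for finite families in cyclic order in [3], and for infinite families by string averaging in [4]. Exceptional sets of indices of small weight appear in [14], for the different problem of vanishing resolvent parameters. We borrow two ideas from the theory of unregularized projection methods. One is to estimate the displacement over a long gap by the Cauchy–Schwarz inequality, as for quasi-cyclic orders [12]. The other is to turn a vector almost without loss by projecting it onto nearby lines (see the examples in [10]).

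These Hilbert space ideas point to a square root law for the gaps of $N$. Our main purpose is to show that the law is different in the setting of [7], and to find it. The criteria below hold for all Halpern weights. For $\alpha_n=1/(n+2)$ and gaps of order $n^b$, $0<b<1$, they read as follows.

a) Condition $(D_N)$ guarantees strong convergence in all $q$-uniformly convex, $p$-uniformly smooth spaces if and only if $b<\max\{1/q,\,1-1/p\}$.

b) For each $r\in[2,\infty)$, every separable infinite dimensional space has an equivalent norm, again uniformly convex and uniformly smooth, for which the exact condition is $b<1/r$.

c) No $b>0$ works in all spaces. In fact, no set $N$ whose gap lengths tend to infinity does.

Section 2 contains the convergence theorem, and Section 3 a general mechanism of divergence. In Section 4 we construct the norms and prove a)–c). Section 5 treats a fixed countable family whose members are revisited in expanding sweeps.

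## 2. Strong convergence with gaps

The following is Algorithm 3.1 of [7].

**Algorithm 2.1.**

**Initialize:** Choose $u,x^0\in E$, weights $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and step sizes with $0<\inf\lambda_n\le\sup\lambda_n<\min\{\frac1{2c_1},\frac1{2c_2}\}$. For $n=0,1,\dots$ perform:

**Step 1:** $y^n=\operatorname{argmin}_{y\in K}\{2\lambda_nf_n(x^n,y)+\phi(y,x^n)\}$.

**Step 2:** $z^n=\operatorname{argmin}_{y\in K}\{2\lambda_nf_n(y^n,y)+\phi(y,x^n)\}$.

**Step 3:** $x^{n+1}=J^{-1}(\alpha_nJu+(1-\alpha_n)Jz^n)$.

A *schedule* consists of such weights and an infinite set $N\ni0$. It is *safe in $E$* if $x^n\to P_Su$ for all choices of $K,\{f_n\},\{\lambda_n\},u,x^0$ as above that satisfy $(D_N)$.

The *weight* of $D\subset\mathbb N$ is $\alpha(D)=\sum_{n\in D}\alpha_n$. Put
$$\bar\alpha(D)=\lim_{n\to\infty}\sup\{\alpha(D\cap I): I\subset[n,\infty)\text{ is an interval of integers},\ \alpha(I)\le1\}.$$
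This set function is monotone and subadditive. We call $D$ *negligible* if $\bar\alpha(D)=0$. Since $\alpha_n\to0$, a set is negligible if it has a uniformly bounded number of points in the intervals of weight at most $1$.

A *gap* $W$ is the set of integers strictly between two consecutive points of $N$, called its endpoints. Let
$$d(n)=\operatorname{dist}(n,N),\qquad W_\ell=\{n\in W:d(n)\ge\ell\}\quad(\ell\ge1).$$
For $1\le r<\infty$ we introduce the conditions

- $(G_r)$: for every $\varepsilon>0$, the union $H_{r,\varepsilon}$ of all sets $W_\ell$ with $\ell^{r-1}\alpha(W_\ell)\ge\varepsilon$ is negligible;
- $(G_\infty)$: $\bar\alpha(\{n:d(n)\ge\ell\})\to0$ as $\ell\to\infty$.

Each of them implies that $\alpha(W)\to0$ along the gaps. Indeed, suppose infinitely many gaps have weight at least $\varepsilon$, where $\varepsilon\le1$. For each fixed $\ell$, the corresponding sets $W_\ell$ eventually contain intervals of weight between $\varepsilon/2$ and $1$. These intervals lie in $H_{r,\varepsilon}$ and in $\{d\ge\ell\}$. Conversely, $\alpha(W)\to0$ makes $H_{1,\varepsilon}$ finite. Thus $(G_1)$ means exactly that $\alpha(W)\to0$.

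We say that $E$ has *gap exponent* $r$ if its safe schedules are precisely those that satisfy $(G_r)$. We do not claim that every space has a gap exponent.

**Example 2.2.** Let $\alpha_n=1/(n+2)$, and let the gap following a large $n\in N$ have length between $cn^b$ and $Cn^b$, where $0<b<1$. If $b<1/r$, every $H_{r,\varepsilon}$ is finite. If $b\ge1/r$ and $\varepsilon$ is small, $H_{r,\varepsilon}$ contains the middle third of every distant gap. Hence $(G_r)$ holds if and only if $b<1/r$. For these weights, $(G_\infty)$ fails whenever the gap lengths tend to infinity.

To prove convergence we need a geometric property and two lemmas.

- $(P_r)$: for all $v\in E^*$ and $R,\eta>0$ there is $c>0$ such that, for every $m\ge1$, points $\xi_0,\dots,\xi_m$ of norm at most $R$ with $|\langle\xi_m-\xi_0,v\rangle|\ge\eta$ satisfy
$$\sum_{j=1}^m\phi(\xi_j,\xi_{j-1})\ge c\,m^{1-r}. \tag{2.1}$$

**Lemma 2.3.** *Let $r\ge2$. If $J$ or $J^{-1}$ is Hölder continuous of order $1/(r-1)$ on bounded sets, then (2.1) holds with $c=c(R,\eta)$ whenever $\|\xi_j\|\le R$ and $\|\xi_m-\xi_0\|\ge\eta$. In particular, $E$ has $(P_r)$.*

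*Proof.* Suppose $J^{-1}$ is Hölder continuous. Let $\|x\|,\|y\|\le R$ and $\delta=\|x-y\|$. Choose $w\in E^*$ with $\|w\|=c\delta^{r-1}$ and $\langle x-y,w\rangle=\delta\|w\|$. If $c=c(R)$ is small, the point $z=J^{-1}(Jy+w)$ satisfies $\|z-y\|\le\delta/2$. By (1.1),
$$\phi(x,y)\ge2\langle x-z,w\rangle\ge c\|x-y\|^r.$$
Hölder's inequality now gives (2.1).

If $J$ is Hölder continuous, apply this in $E^*$. The functional of $E^*$ takes the value $\phi(x,y)$ at $(Jy,Jx)$, so $\phi(x,y)\ge c\|Jx-Jy\|^r$. Uniform continuity of $J^{-1}$ bounds $\|J\xi_m-J\xi_0\|$ from below, and (2.1) follows again. □

For the sequences of Algorithm 2.1, put $x^*=P_Su$ and
$$\Delta_n=\phi(y^n,x^n)+\phi(z^n,y^n)+\phi(x^{n+1},z^n),\qquad h_n=\langle x^n-x^*,Ju-Jx^*\rangle.$$
The next lemma collects estimates that are essentially contained in [7]. It does not use $(D_N)$.

**Lemma 2.4.** *The sequences $\{x^n\},\{y^n\},\{z^n\}$ are bounded. For $s\in S$ and every finite interval $I$,*
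$$\phi(s,x^{n+1})\le(1-\alpha_n)\phi(s,x^n)+\alpha_n\phi(s,u), \tag{2.2}$$
$$\phi(x^*,x^{n+1})\le(1-\alpha_n)\phi(x^*,x^n)+2\alpha_nh_{n+1}, \tag{2.3}$$
$$\sum_{n\in I}\Delta_n\le C(1+\alpha(I)). \tag{2.4}$$
*If $\Delta_{k_j}\to0$, then $\liminf_jf_{k_j}(y^{k_j},y)\ge0$ for all $y\in K$.*

*Proof.* For $y\in K$, optimality in Steps 1 and 2, together with (1.1), gives
$$2\lambda_nf_n(x^n,y^n)+\phi(y^n,x^n)+\phi(z^n,y^n)\le2\lambda_nf_n(x^n,z^n)+\phi(z^n,x^n),$$
$$2\lambda_nf_n(y^n,z^n)+\phi(z^n,x^n)+\phi(y,z^n)\le2\lambda_nf_n(y^n,y)+\phi(y,x^n).$$
Add these and use $A_2$. With $\sigma=1-2\max\{c_1,c_2\}\sup\lambda_n>0$ we get
$$\phi(y,z^n)+\sigma\big(\phi(y^n,x^n)+\phi(z^n,y^n)\big)\le\phi(y,x^n)+2\lambda_nf_n(y^n,y). \tag{2.5}$$
For $y=s\in S$ the last term is nonpositive by $A_1$. Convexity of the squared dual norm gives
$$\phi(s,x^{n+1})\le\alpha_n\phi(s,u)+(1-\alpha_n)\phi(s,z^n).$$
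This proves (2.2) and boundedness. It also gives
$$\sigma\big(\phi(y^n,x^n)+\phi(z^n,y^n)\big)\le\phi(x^*,x^n)-\phi(x^*,x^{n+1})+\alpha_n\phi(x^*,u).$$
Since $\phi(x^{n+1},z^n)\le2\alpha_n\langle x^{n+1}-z^n,Ju-Jz^n\rangle\le C\alpha_n$, summation yields (2.4).

The convex function $w\mapsto\phi(x^*,J^{-1}w)$ has gradient $2(J^{-1}w-x^*)$. Its value at $\alpha_nJx^*+(1-\alpha_n)Jz^n$ is at most $(1-\alpha_n)\phi(x^*,x^n)$. The gradient inequality at $Jx^{n+1}$ therefore gives (2.3). The last assertion follows from (2.5), Proposition 1.1 and uniform continuity of $\phi(y,\cdot)$ on bounded sets. □

By Lemma 2.4 and Proposition 1.1, $(D_N)$ implies the following property of the iterates:

- $(T)$: if $k_1<k_2<\cdots$ belong to $N$, $x^{k_j}\rightharpoonup z$ and $\Delta_{k_j+i}\to0$ for each fixed $i\ge0$, then $z\in S$.

**Theorem 2.5.** *Assume $(T)$. Then $x^n\to P_Su$ in each of the following cases:*

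*(i) $\dim E<\infty$ and $(G_1)$ holds;*

*(ii) $E$ has $(P_r)$ and $(G_r)$ holds;*

*(iii) $(G_\infty)$ holds.*

*In particular, the schedule is safe in each of these cases.*

*Proof.* By (2.4), for fixed $t\ge0$ and $\delta>0$ the set
$$U(t,\delta)=\{n:\Delta_j\ge\delta\text{ for some }j\text{ with }|j-n|\le t\}$$
has a uniformly bounded number of points in the intervals of weight at most $1$. So it is negligible.

Fix $\eta>0$. We first show that $D=\{n:h_n>2\eta\}$ is negligible. Recall that $\langle z-x^*,Ju-Jx^*\rangle\le0$ for $z\in S$. By $(T)$ and weak compactness, for all sufficiently large $t$ we have $h_k\le\eta$ whenever $k\in N$, $k\ge t$ and $k\notin U(t,1/t)$. Fix such a $t$. Call these points $k$ *good*, and the other points of $N$ *bad*.

An interval of weight at most $1$ contains a bounded number of bad points, and so meets a bounded number of gaps with a bad endpoint. As $\alpha(W)\to0$, the union of all bad points and of these gaps is negligible. It remains to treat the part $D_0$ of $D$ that lies in gaps with two good endpoints.

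(i) Let $0<\delta\le1$. Weak and strong convergence coincide, so $t$ can be chosen such that each good $k$ admits $s\in S$ with $\phi(s,x^k)\le\delta$. These points $s$ lie in a fixed ball. By (2.2) and $(G_1)$, we have $\phi(s,x^n)\le2\delta$ throughout the gap following $k$, if $k$ is large. For small $\delta$, Proposition 1.1 gives $h_n\le\eta$ there. Hence $D_0$ is finite.

(ii) Let $W$ meet $D_0$, and let $W'$ be $W$ together with its left endpoint. Choose $n\in W\cap D_0$ with $\ell=d(n)$ minimal, so that $W\cap D_0\subset W_\ell$. The points $x^j,y^j,z^j$ generated between time $n$ and the nearest endpoint $k$ form a chain with $3\ell$ steps, and $h_n-h_k>\eta$. By $(P_r)$,
$$\sum_{j\in W'}\Delta_j\ge c\,\ell^{1-r},$$
with $c$ independent of $W$. Thus, for any $\varepsilon>0$, either $W_\ell\subset H_{r,\varepsilon}$, or
$$\alpha(W\cap D_0)<\varepsilon\ell^{1-r}\le\frac\varepsilon c\sum_{j\in W'}\Delta_j.$$
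The sets $W'$ that meet a distant interval of weight at most $1$ are disjoint and lie in an interval of weight at most $2$. By (2.4), $\bar\alpha(D_0)\le\bar\alpha(H_{r,\varepsilon})+C\varepsilon=C\varepsilon$. Let $\varepsilon\to0$.

(iii) If $n\in D_0$ and $d(n)<\ell$, then $|h_{j+1}-h_j|\ge\eta/\ell$ for some $j$ with $|j-n|\le\ell$. By Proposition 1.1, $n\in U(\ell,\delta)$ for some $\delta>0$ independent of $n$. Hence $\bar\alpha(D_0)\le\bar\alpha(\{d\ge\ell\})$. Let $\ell\to\infty$.

So $D$ is negligible in all three cases. The set $\{n:h_{n+1}>3\eta\}$ lies in $D\cup U(0,\delta)$ for some $\delta>0$, and is negligible too. Divide a tail of $\mathbb N$ into intervals $[a_j,a_{j+1})$ of weight between $1/2$ and $1$, and write $s_n=\phi(x^*,x^n)$. By (2.3),
$$s_{a_{j+1}}\le e^{-1/2}s_{a_j}+6\eta+o(1),\qquad\max_{a_j\le n\le a_{j+1}}s_n\le s_{a_j}+6\eta+o(1).$$
Therefore $\limsup s_n\le22\eta$. Since $\eta$ is arbitrary, $x^n\to x^*$. □

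## 3. Divergence of the Halpern type method

All our examples have the following form. We take $K=E$, $\|u\|=1$, $x^0=0$, $\lambda_n=1$ and $f_n=f^{L_n}$, where $L_n$ is a closed subspace and
$$f^L(x,y)=2\operatorname{dist}(y,L)-2\operatorname{dist}(x,L). \tag{3.1}$$
This bifunction is monotone, Lipschitz continuous and weakly upper semicontinuous in $x$. It satisfies $A_1$–$A_4$ with $c_1=c_2=1/4$, and $S(f^L;E)=L$.

**Lemma 3.1.** *For these data, $y^n=z^n=P_{L_n}x^n$ and $\|x^{n+1}-z^n\|\to0$.*

*Proof.* Let $\|x\|\le1$ and $z=P_Lx$. Then $Jx-Jz$ vanishes on $L$, so $\|z\|^2=\langle z,Jx\rangle$ and $\|z\|\le1$. By (1.1),
$$\phi(y,x)-\phi(z,x)\ge2\langle y-z,Jz-Jx\rangle\ge-4\operatorname{dist}(y,L).$$
Thus $z$ solves both minimization problems. Step 3 stays in the unit ball, so the first assertion follows by induction. The second follows from $\|Jx^{n+1}-Jz^n\|\le2\alpha_n$. □

**Lemma 3.2.** *Let $\omega_n\in L_n$, $a\le n\le b$, be unit vectors with $\langle\omega_n,Ju\rangle\ge0$. Suppose that for each $a\le n<b$, either $z^n\in\mathbb R\omega_n$ or $\omega_{n+1}=\omega_n$. Put $\rho_n=\langle\omega_n,Jz^n\rangle$ and $\theta_n=1-\langle\omega_{n+1},J\omega_n\rangle\ge0$. Then*
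$$\rho_{n+1}=(1-\alpha_n)(1-\theta_n)\rho_n+\alpha_n\langle\omega_{n+1},Ju\rangle. \tag{3.2}$$
*If moreover $\rho_a\ge0$ and $\alpha_n,\theta_n\le1/2$ for $a\le n<b$, then*
$$\rho_b\ge\exp\Big(-2\sum_{a\le n<b}(\alpha_n+\theta_n)\Big)\,\alpha(\{n\in[a,b):\omega_{n+1}=u\}). \tag{3.3}$$

*Proof.* In both cases, $\langle\omega_{n+1},Jz^n\rangle=(1-\theta_n)\rho_n$. Also $\rho_{n+1}=\langle\omega_{n+1},Jx^{n+1}\rangle$, because $\omega_{n+1}\in L_{n+1}$. Step 3 now gives (3.2). Iterate it and use $1-t\ge e^{-2t}$ on $[0,1/2]$. □

Let $u,w$ be unit vectors with $\langle w,Ju\rangle=0$. A *ramp of length $\ell$* from $w$ to $u$ is a list of unit vectors $\gamma_0=w,\gamma_1,\dots,\gamma_\ell=u$ with $\langle\gamma_j,Ju\rangle\ge0$. Repetitions are allowed. Its *cost* is
$$\sum_{j=1}^\ell\langle\gamma_j-\gamma_{j-1},J\gamma_j-J\gamma_{j-1}\rangle.$$
This is exactly the sum of the $\theta_n$ when $\omega_n$ runs once up the ramp and once down.

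Given a positive function $\Lambda$, we say that $E$ *has ramps of cost $\Lambda$* if there are a unit vector $u$ and unit vectors $w_m\rightharpoonup0$ with $\langle w_m,Ju\rangle=0$ such that, for all $m,\ell\ge1$, some ramp of length $\ell$ from $w_m$ to $u$ costs at most $\Lambda(\ell)$.

**Lemma 3.3.** *Every infinite dimensional space has ramps of cost $36/\ell$.*

*Proof.* Fix a unit vector $u$. The kernel of $Ju$ is reflexive and infinite dimensional, so it contains a weakly null sequence of unit vectors. Let $w$ be one of them, and put $\xi_j=(1-j/\ell)w+(j/\ell)u$. Then $\|\xi_j\|\ge\max\{j/\ell,1-2j/\ell\}\ge1/3$. Since
$$\langle x-y,Jx-Jy\rangle=(\|x\|-\|y\|)^2+\|x\|\|y\|\langle\hat x-\hat y,J\hat x-J\hat y\rangle,$$
the ramp $\gamma_j=\hat\xi_j$ costs at most
$$9\sum_j\langle\xi_j-\xi_{j-1},J\xi_j-J\xi_{j-1}\rangle=\frac9\ell\langle u-w,Ju-Jw\rangle\le\frac{36}\ell.\qquad\square$$

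**Theorem 3.4.** *In each of the following cases there are bifunctions of the form (3.1), with $S=\{0\}$ and satisfying $(D_N)$, for which $\{x^n\}$ does not converge weakly:*

*(i) $(G_1)$ fails;*

*(ii) $E$ has ramps of cost $\Lambda$ and, for some $\varepsilon>0$, the union $H$ of all sets $W_\ell$ with $\ell\ge2$ and $\alpha(W_\ell)\ge\varepsilon\Lambda(\ell-1)$ is not negligible;*

*(iii) $E$ has ramps of cost $C\ell^{1-r}$ and $(G_r)$ fails.*

*Proof.* (i) Let $L_n=\{0\}$ for $n\in N$, and $L_n=\mathbb Ru$ otherwise. Taking $y=0$ verifies $(D_N)$. If a gap $W$ has endpoints $a<b$, then
$$x^{a+1}=\alpha_au,\qquad x^b=\Big(1-\prod_{a\le n<b}(1-\alpha_n)\Big)u.$$
The first coefficient tends to $0$. The second is at least $1-e^{-\alpha(W)}$, which does not.

(ii) By (i) we may assume $(G_1)$. Then there are $\kappa>0$ and intervals $I_m=[a_m,b_m]$ with endpoints in $N$ such that
$$a_1>0,\qquad a_{m+1}>b_m+1,\qquad\alpha(I_m)\le2,\qquad\alpha(H\cap I_m)\ge\kappa.$$
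We take them so far out that $\alpha_n\le1/2$ and $\alpha(W)\le\varepsilon/2$ for all their points and gaps.

If a gap $W\subset I_m$ meets $H$, then $H\cap W=W_\ell$ for some $\ell\ge2$ with $\alpha(W_\ell)\ge\varepsilon\Lambda(\ell-1)$. Choose a ramp of length $\ell-1$ from $w_m$ to $u$ with cost at most $\Lambda(\ell-1)$, and put
$$\omega_n=\gamma_{\min\{d(n),\,\ell-1\}}\qquad(n\in W).$$
At all other points of $I_m$ put $\omega_n=w_m$. Let $L_n=\mathbb R\omega_n$ on the intervals $I_m$, and $L_n=\{0\}$ elsewhere.

Clearly $S=\{0\}$. For $k\in N$, the subspace $L_k$ is $\{0\}$ or $\mathbb Rw_m$, where $m\to\infty$ with $k$. The hypothesis of $(D_N)$ with $y=0$ gives $\liminf_j\operatorname{dist}(v^j,L_{k_j})=0$. Since $\{v^j\}$ is bounded and $w_m\rightharpoonup0$, it follows that $z=0$. Hence $(D_N)$ holds.

The crossing of each selected gap contributes at most $\alpha(W)/\varepsilon\le1/2$ to $\sum\theta_n$, and the other $\theta_n$ vanish. So their sum over $[a_m,b_m)$ is at most $2/\varepsilon$. Since $z^{a_m-1}=0$, we have $\rho_{a_m}=0$. Moreover, $\omega_{n+1}=u$ for every $n\in H\cap I_m$. With $b=1+\max(H\cap I_m)$, Lemma 3.2 gives
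$$z^b=\rho_bu,\qquad\rho_b\ge\kappa e^{-4-4/\varepsilon}.$$
Between the intervals, $z^n=0$. By Lemma 3.1, $\langle x^n,Ju\rangle$ does not converge.

(iii) Again assume $(G_1)$. The sets with $\ell=1$ then contribute only finitely many points to $H_{r,\varepsilon}$. For $\ell\ge2$ we have $(\ell-1)^{1-r}\le2^{r-1}\ell^{1-r}$, so (ii) applies. □

**Corollary 3.5.** *Finite dimensional spaces have gap exponent $1$. In an infinite dimensional space every safe schedule satisfies $(G_2)$. If such a space is $2$-uniformly convex or $2$-uniformly smooth, its gap exponent is $2$.*

*Proof.* Combine Theorems 2.5 and 3.4 with Proposition 1.2 and Lemmas 2.3 and 3.3. □

In particular, all infinite dimensional $L^p$ spaces, $1<p<\infty$, have gap exponent $2$. They cannot show that Theorem 2.5 is sharp for any $r>2$.

## 4. Norms with a prescribed gap exponent

A step of a ramp is cheap if either the point or its supporting functional hardly moves. We shall construct a unit circle on which these two kinds of motion alternate at every scale. We begin with a quantitative version of the classical set that splits every interval into two parts of positive measure (see [11]). Lebesgue measure is denoted by $|\cdot|$.

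**Lemma 4.1.** *Let $\nu\ge2$ be an integer, $\beta_0=1$ and $0<\beta_k\le\beta_{k-1}/(5\nu)$. There is a measurable set $A\subset[0,1]$ such that, for each $k\ge1$:*

*(i) every interval $Q\subset[0,1]$ with $|Q|\ge2\nu^{-k}$ satisfies $\min\{|Q\cap A|,|Q\setminus A|\}\ge\beta_{k+1}/2$;*

*(ii) $[0,1]$ can be divided into at most $3\nu^k$ intervals $Q$ with $\sum_Q|Q\cap A|\,|Q\setminus A|\le\beta_k$.*

*Proof.* For $k\ge1$ let
$$B_k=\bigcup_{0\le i<\nu^k}[i\nu^{-k},\,i\nu^{-k}+\beta_k),\qquad R_k=\bigcup_{j>k}B_j.$$
Then $|B_k|=\nu^k\beta_k\le5^{-k}$, and the sets $B_k\setminus R_k$ are pairwise disjoint. Let $A$ be their union over odd $k$.

(i) For $j>k$, a component $T$ of $B_k$ meets at most $\beta_k\nu^j+1$ components of $B_j$. Hence
$$|T\cap R_k|\le\sum_{j>k}(\beta_k\nu^j+1)\beta_j\le2\beta_k\sum_{j>k}5^{k-j}=\frac{\beta_k}2.$$
The interval $Q$ contains, up to endpoints, a component of $B_k$ and a component of $B_{k+1}$. One of these two indices is odd and the other is even, which proves (i).

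(ii) Cut $[0,1]$ at the multiples of $\nu^{-k}$ and at the right endpoints of the components of $B_1,\dots,B_k$. This gives at most $3\nu^k$ intervals, each of length at most $\nu^{-k}$. Inside each of them, membership in $A$ is constant off $R_k$. So $|Q\cap A|\,|Q\setminus A|\le\nu^{-k}|Q\cap R_k|$, and the sum is at most $\nu^{-k}\sum_{j>k}\nu^j\beta_j\le\beta_k$. □

**Lemma 4.2.** *Let $\{\tau_\ell\}_{\ell\ge1}$ be positive numbers. There is a finite nonatomic measure $\mu$ with support $[0,1]$ such that, for each $\ell$, some division of $[0,1]$ into at most $\ell$ intervals satisfies*
$$\sum_I|I|\,\mu(I)\le C\tau_\ell. \tag{4.1}$$
*If $\tau_\ell=\ell^{1-r}$ with $r\ge2$, we can also arrange that, for all intervals $I\subset[0,1]$,*
$$\mu(I)\ge c|I|^{r-1},\qquad|I|\ge c\,\mu(I)^{r-1}. \tag{4.2}$$

*Proof.* Take $A$ from Lemma 4.1. The function $F(t)=|A\cap[0,t]|/|A|$ is an increasing homeomorphism of $[0,1]$. Let $\mu$ be the image under $F$ of Lebesgue measure on $[0,1]\setminus A$. For an interval $Q$ and $I=F(Q)$,
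$$|I|=|Q\cap A|/|A|,\qquad\mu(I)=|Q\setminus A|.$$
So $\mu$ is nonatomic and has full support. For $3\nu^k\le\ell<3\nu^{k+1}$, Lemma 4.1(ii) gives a division with $\sum|I|\mu(I)\le\beta_k/|A|$. To obtain (4.1), take $\nu=2$ and $\beta_k$ smaller than all $\tau_\ell$ in this range. The values $\ell<3\nu$ are absorbed in $C$.

For $\tau_\ell=\ell^{1-r}$ with $r>2$, take instead $\nu$ with $\nu^{r-2}\ge5$ and $\beta_k=\nu^{-k(r-1)}$. Again (4.1) holds. Lemma 4.1(i), with the least admissible $k$, shows that both $|I|$ and $\mu(I)$ lie between $c|Q|^{r-1}$ and $C|Q|$. This gives (4.2). For $r=2$, use Lebesgue measure. □

For such a measure, let $X$ be $\mathbb R^2$ with the norm
$$\|(a,b)\|_\mu=\int_0^1\max\{(1-s)|a|,\,s|b|\}\,d\mu(s).$$
For an infinite dimensional space $Y$, let $\mathbb R\oplus_\mu Y$ be $\mathbb R\times Y$ with the norm $\|(a,y)\|=\|(a,\|y\|)\|_\mu$.

**Lemma 4.3.** *Both $X$ and $E=\mathbb R\oplus_\mu Y$ are uniformly convex and uniformly smooth, and $E$ has ramps of cost $C\tau_\ell$. If (4.2) holds, then $J_X$ and $J_X^{-1}$ are Hölder continuous of order $1/(r-1)$ on bounded sets. If in addition $Y=\ell_2$, so are $J_E$ and $J_E^{-1}$.*

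*Proof.* The curve $\gamma(t)=(t,1-t)/\|(t,1-t)\|_\mu$, $0\le t\le1$, is a bi-Lipschitz parametrization of the positive quarter of the unit circle. The integrand defining the norm is differentiable at $\gamma(t)$ for every $s\ne t$. As $\mu$ has no atoms, the norm is differentiable there, and
$$J_X\gamma(t)=\Big(\int_0^t(1-s)\,d\mu(s),\ \int_t^1s\,d\mu(s)\Big).$$
In the $\ell_1$ norm of $\mathbb R^2$, this gives
$$\|J_X\gamma(t')-J_X\gamma(t)\|_1=\mu([t,t'])\qquad(t<t'). \tag{4.3}$$

Write $J_X=(J_1,J_2)$. This mapping commutes with changes of signs, and each of its components has the sign of the corresponding coordinate. In particular, $J_2(a,0)=0$ and $J_2(a,b)>0$ for $b>0$. By (4.3), $J_X$ is injective. Thus $X$ is smooth and strictly convex, and uniformly so by compactness.

Under (4.2), formula (4.3) gives the Hölder estimates for $J_X$ and $J_X^{-1}$ on the quarter circles. By homogeneity they hold on bounded parts of each closed quadrant. They extend to bounded sets, since a segment splits into at most three pieces, each lying in a quadrant.

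The dual of $E$ is built in the same way from $X^*$ and $Y^*$. The formula
$$J_E(a,y)=\big(J_1(a,\|y\|),\ J_2(a,\|y\|)\,J_Y\hat y\big), \tag{4.4}$$
with second component $0$ for $y=0$, defines a selection of the duality mapping of $E$. It is uniformly continuous on bounded sets, because $J_2(a,0)=0$ and $y\mapsto J_Y\hat y$ is uniformly continuous away from $0$. So $E$ is uniformly smooth. The same argument applies to $E^*$, so $E$ is uniformly convex.

Now assume (4.2), let $Y=\ell_2$ and put $\beta=1/(r-1)$. On bounded sets, for $y,y'\ne0$,
$$J_2(a,\|y\|)\,\|\hat y-\hat y'\|\le C\|y\|^\beta\min\Big\{1,\frac{\|y-y'\|}{\|y\|}\Big\}\le C\|y-y'\|^\beta.$$
With (4.4) and the estimate for $J_X$, this proves the estimate for $J_E$. The same computation in $E^*$ treats $J_E^{-1}$.

Finally, for any $Y$, take unit vectors $e_m\rightharpoonup0$ in $Y$. Let $u$ and $w_m$ be the normalizations of $(1,0)$ and $(0,e_m)$. They span an isometric copy of $X$, and $\langle w_m,J_Eu\rangle=0$. The points $t_j$ of a division of $[0,1]$ give a ramp $\gamma(t_j)$ in this plane. By (4.3), its cost is at most $C\sum|I|\mu(I)$. Apply (4.1). □

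For $r\ge2$ we write $E_r=\mathbb R\oplus_\mu\ell_2$, where $\mu$ satisfies (4.1) with $\tau_\ell=\ell^{1-r}$ and also (4.2).

**Theorem 4.4.** *The space $E_r$ is isomorphic to $\ell_2$, is $r$-uniformly convex and $\frac r{r-1}$-uniformly smooth, and has gap exponent $r$. Consequently, for $1<p\le2\le q<\infty$, a schedule is safe in all $q$-uniformly convex, $p$-uniformly smooth spaces if and only if it satisfies $(G_r)$ with*
$$r=\min\Big\{q,\ \frac p{p-1}\Big\}.$$

*Proof.* The power types follow from Lemma 4.3 and Proposition 1.2. By Lemma 2.3 and Theorem 2.5, condition $(G_r)$ implies safety in every space that is $r$-uniformly convex or $\frac r{r-1}$-uniformly smooth. By Lemma 4.3 and Theorem 3.4(iii), it is necessary in $E_r$. For $r=\min\{q,p/(p-1)\}$, the space $E_r$ is $q$-uniformly convex and $p$-uniformly smooth, which proves the last assertion. □

The next theorem shows that the exponent can be prescribed on any separable infinite dimensional space.

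**Theorem 4.5.** *Let $E_0$ be a separable infinite dimensional space and $2\le r<\infty$. Then $E_0$ has an equivalent uniformly convex and uniformly smooth norm with gap exponent $r$.*

*Proof.* Let $Y$ be a closed hyperplane of $E_0$, with its original norm $\|\cdot\|_0$. Choose $\{v_i\}$ dense in the unit sphere of $Y^*$ and renorm $Y$ by
$$\|y\|^2=\|y\|_0^2+\sum_i2^{-i}\langle y,v_i\rangle^2.$$
This norm is equivalent, uniformly convex and uniformly smooth, and $\phi_Y(y,y')\ge2^{-i}\langle y-y',v_i\rangle^2$ for each $i$. Approximating a functional by a multiple of some $v_i$ and using the Cauchy–Schwarz inequality, we see that $Y$ has $(P_2)$.

Let $E=\mathbb R\oplus_\mu Y$, with the measure used for $E_r$. It is isomorphic to $E_0$ and has ramps of cost $C\ell^{1-r}$. By Theorems 2.5 and 3.4, it suffices to verify $(P_r)$. From (4.4),
$$\phi_E((a,y),(a',y'))=\phi_X((a,\|y\|),(a',\|y'\|))+\|y\|\,J_2(a',\|y'\|)\,\phi_Y(\hat y,\hat y'), \tag{4.5}$$
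where the last term is $0$ if $y$ or $y'$ vanishes.

Let $\xi_j=(a_j,y_j)$ and $v=(v',v'')$ be as in $(P_r)$, and put $b_j=\|y_j\|$. Fix a small $\delta>0$, depending only on $v$ and $\eta$. If $\max\{|a_j-a_0|,|b_j-b_0|\}\ge\delta$ for some $j$, then Lemma 2.3 in $X$ and (4.5) give (2.1).

Otherwise $|\langle y_m-y_0,v''\rangle|\ge\eta/2$, and hence $b_0+b_m\ge\eta/(2\|v''\|)$. As $\delta$ is small, $b_j\ge\delta$ for all $j$, and
$$b_0\,|\langle\hat y_m-\hat y_0,v''\rangle|\ge\eta/2-\delta\|v''\|\ge\eta/4.$$
By compactness, the numbers $b_jJ_2(a_{j-1},b_{j-1})$ have a positive lower bound depending only on $\delta$ and $R$. Now (4.5) and $(P_2)$ for $Y$ bound the sum in (2.1) from below by $c/m\ge cm^{1-r}$. □

For the full class of spaces considered in [7], the answer is as follows.

**Theorem 4.6.** *A schedule is safe in all uniformly convex and uniformly smooth spaces if and only if it satisfies $(G_\infty)$. If $(G_\infty)$ fails, every infinite dimensional space has an equivalent uniformly convex and uniformly smooth norm for which the conclusion of Theorem 3.4 holds.*

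*Proof.* Sufficiency is Theorem 2.5(iii). If $(G_\infty)$ fails, there are $\kappa>0$ and finite intervals $I_\ell\subset[\ell,\infty)$, $\ell\ge2$, with
$$\alpha(I_\ell)\le1,\qquad\alpha(I_\ell\cap\{d\ge\ell\})\ge\kappa.$$
Let $\tau_{\ell-1}>0$ be the least weight of the finitely many sets $W_\ell$ that meet $I_\ell$. Take $\mu$ from Lemma 4.2, and let $Y$ be a closed hyperplane of the given space. By Lemma 4.3, $\mathbb R\oplus_\mu Y$ has ramps of cost $C\tau_\ell$. For $\varepsilon=1/C$, the set $H$ of Theorem 3.4(ii) contains every $I_\ell\cap\{d\ge\ell\}$. So it is not negligible. □

Statements a)–c) of Section 1 follow from Theorems 4.4–4.6 and Example 2.2.

## 5. Expanding sweeps through a fixed family

In Theorem 3.4 the bifunctions used inside the gaps could be chosen freely. We now show that the same exponents occur when a fixed family is visited in a prescribed order.

Let $m_1=1$, $m_{k+1}-m_k\in\{0,1\}$ and $m_k\to\infty$. The $k$-th *sweep* is the list $1,2,\dots,m_k$. Concatenating the sweeps gives a sequence $i(0),i(1),\dots$. Let $m(n)$ be the length of the sweep containing time $n$. Since $n\ge m(n)(m(n)-1)/2$, we have $m(n)=O(\sqrt n)$.

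We run Algorithm 2.1 with $\alpha_n=1/(n+2)$ and $f_n=g_{i(n)}$. Here $\{g_i\}$ is an *admissible family*: its members satisfy $A_1$–$A_4$ with common constants, have a common solution, and are weakly upper semicontinuous in the first variable.

**Lemma 5.1.** *Let $E=\mathbb R\oplus_\mu\ell_2$. Consider the ramps of Lemma 4.3 built from the standard basis of $\ell_2$, and let $\Lambda(\ell)$ bound their cost. Suppose that, for some $C_0$ and infinitely many $t$,*
$$m(2t)\le2m(t),\qquad\frac t{m(t)}\,\Lambda(\lfloor m(t)/8\rfloor)\le C_0. \tag{5.1}$$
*Then $\{x^n\}$ fails to converge weakly for some family $\{g_i\}$ of the form (3.1).*

*Proof.* Choose times $t_1<t_2<\cdots$ satisfying (5.1) such that the numbers $M_s=m(t_s)$ obey $M_1\ge8$ and $M_{s+1}>4M_s$. Put $\ell_s=\lfloor M_s/8\rfloor$ and $\Gamma_s=\{M_s-3\ell_s,\dots,M_s\}$. These blocks are disjoint, and $\min\Gamma_{s+1}>2M_s$.

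Let $\gamma_0,\dots,\gamma_{\ell_s}$ be the ramp from $w_s$ to $u$, and let $F_s$ be the closed span of $\{w_j:j>s\}$. For $i=M_s-3\ell_s+j\in\Gamma_s$, define
$$\zeta_i=\gamma_{\min\{j,\,\ell_s,\,3\ell_s-j\}},\qquad V_i=\mathbb R\zeta_i+F_s.$$
For indices outside the blocks let $V_i=E$. Take $g_i=f^{V_i}$, with the other data as in Section 3.

Fix $s$. Up to time $2t_s$, no block beyond $\Gamma_s$ is used. The isometry that changes the signs of the $\ell_2$ coordinates with index greater than $s$ fixes $u$ and $x^0$, and preserves every subspace used so far. It therefore fixes the iterates. Hence $z^n\in\mathbb R\zeta_{i(n)}$ whenever $n\le2t_s$ and $i(n)\in\Gamma_s$.

For $n\le2t_s$ put $\omega_n=\zeta_{i(n)}$ if $i(n)\in\Gamma_s$, and $\omega_n=w_s$ otherwise. Then $\omega_n\in V_{i(n)}$. If $n<2t_s$ and $i(n)\notin\Gamma_s$, then $\omega_{n+1}=w_s=\omega_n$. So (3.2) holds from time $0$ on. Its coefficients are nonnegative, since all $\omega_n$ lie in the positive quadrant spanned by $u$ and $w_s$. As $\rho_0=0$, we get $\rho_{t_s}\ge0$.

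Every sweep meeting $[t_s,2t_s]$ has length between $M_s$ and $2M_s$, and so runs through all of $\Gamma_s$. There are at most $t_s/M_s+2$ such sweeps. For large $s$, on $[t_s,2t_s)$ we therefore have
$$\sum\theta_n\le3C_0,\qquad\theta_n\le C_0M_s/t_s\le\tfrac12,\qquad\sum\alpha_n\le1.$$
The interval $[t_s,2t_s]$ contains at least $t_s/(2M_s)-2$ complete sweeps. Each has at least $\ell_s$ times $n$ with $\omega_n=\omega_{n+1}=u$. Let $b$ be the last time in this interval with $\omega_b=u$. Then $z^b=\rho_bu$, and (3.3) gives
$$\rho_b\ge e^{-2-6C_0}\Big(\frac{t_s}{2M_s}-2\Big)\frac{\ell_s}{2t_s+2}\longrightarrow\frac{e^{-2-6C_0}}{32}\qquad(s\to\infty).$$
At the times in this interval with $i(n)=M_s$, we have $z^n\in\mathbb Rw_s$ and so $\langle z^n,Ju\rangle=0$. By Lemma 3.1, $\langle x^n,Ju\rangle$ does not converge. □

**Theorem 5.2.** *Let $\alpha_n=1/(n+2)$, and let the sweeps be as above.*

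*(i) In $E_r$, Algorithm 2.1 converges strongly to $P_Su$ for every admissible family and all choices of the remaining data if and only if $m(n)=o(n^{1/r})$.*

*(ii) However slowly $m_k$ tends to infinity, there are an equivalent uniformly convex and uniformly smooth norm on $\ell_2$ and an admissible family of monotone bifunctions for which, with the data of Section 3, $\{x^n\}$ does not converge weakly.*

*Proof.* Suppose $m(n)=o(n^{1/r})$, and let $N$ be the set of times at which sweeps begin. The gap following $n\in N$ satisfies $\ell^{r-1}\alpha(W_\ell)\le m(n)^r/(n+2)$ for all $\ell$. So $(G_r)$ holds. Under the hypothesis of $(T)$, for each fixed $i$ we have $y^{k_j+i-1}\rightharpoonup z$, and $f_{k_j+i-1}=g_i$ for large $j$. Lemma 2.4 and weak upper semicontinuity give $z\in S(g_i;K)$. Thus $(T)$ holds, and Theorem 2.5 proves sufficiency in (i).

For the negative assertions, start from any $n\ge1$. Since $m(n)=O(\sqrt n)$, there is a least $j\ge0$ with $m(2^{j+1}n)\le2m(2^jn)$. The time $t=2^jn$ satisfies
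$$m(2t)\le2m(t),\qquad m(t)^r/t\ge m(n)^r/n.$$
If $m(n)^r/n$ does not tend to $0$, this gives (5.1) for $\Lambda(\ell)=C\ell^{1-r}$. Lemma 5.1 then completes (i).

For (ii), put $\tau_\ell=1/\max\{n\ge1:\lfloor m(n)/8\rfloor\le\ell\}$ and take $\mu$ from Lemma 4.2. With $\Lambda(\ell)=C\tau_\ell$, the second inequality in (5.1) holds for all large $t$. We have just seen that the first holds for infinitely many $t$. Apply Lemma 5.1. □
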